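# Explicit depth bounds the iterations in a cover tree quadratically, with a phase transition at base 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2006 analysis of cover trees bounded the number of iterations of insertion and search linearly in the explicit depth $D$. In 2022, Elkin and Kurlin refuted this step by a tree that forces about $D^2/4$ iterations. This paper asks how many iterations a tree of depth $D$ can force at most.

For insertion, the maximum over all metric spaces is exactly $\binom{D+1}{2}-2$ and is attained by a set of integers. If the base 2 is replaced by any $b>1$, the maximum is $\tau(b)D^2/2+O(D)$, where $\tau$ is a devil's staircase. If every point is attached to a nearest available parent, a linear bound holds precisely when $b>2$.

For exact search with at most $W\ge2$ candidates per level, the maximum is exactly $\binom{W+D-2}{W}$. Exponential growth occurs already in the Euclidean plane. We also prove that the depths of any two cover trees on one dataset are within a square of each other.

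## 1. Introduction: depth problem and past work

A cover tree [1] stores a finite set $R$ in a metric space as a hierarchy of separated subsets, one for each scale $2^i$. Insertion and nearest neighbor search descend this hierarchy while maintaining a set of candidates. Only levels where a candidate has a new child cost an *iteration*. The *explicit depth* $D$ is the number of nodes on a longest root-to-leaf path after all non-branching chains are collapsed.

**Past challenges.** The proofs of [1, Theorems 5 and 6], as read in [6], estimate the number of iterations by $4D$ for insertion and by $DW$ for search, where $W$ is the largest size of a candidate set. Curtin [3, Section 5.3] noticed a gap in this reasoning. Elkin and Kurlin [6] then constructed trees with $D\le 2m+1$ and $W=2$ on which both algorithms make at least $m^2-2$ iterations.

Their example leaves open whether depth bounds the number of iterations at all. It is built from midpoints of segments, so it also raises the question of whether the failure is peculiar to the base 2.

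**Problem 1.1** (iterations versus depth). Find the largest number of iterations that insertion and search can make on a cover tree of explicit depth $D$, over all metric spaces. Decide for which bases the linear estimate is valid. ■

**Later bounds.** Subsequent analyses replaced depth by other parameters. Elkin and Kurlin [7, Lemmas 2.7, 3.8, 4.8] bounded the iterations of their algorithms by $1+\log_2\Delta$ and by $O(c^2\log|R|)$, where $\Delta$ is the aspect ratio and $c$ is an expansion constant. One distant outlier makes both $\Delta$ and $c$ large, although it needs only one extra branching level. The dual-tree analysis [4] uses the imbalance of a tree. We know of no earlier upper bound in terms of $D$ for general cover trees, and of no lower bound beyond [6].

**Bases and parents.** Implementations often use the base $1.3$, and Khanna and Raff [12] recently studied the choice of a base experimentally. Hierarchies with large bases can be made regular. Every cell of a net-tree [9] contains a ball of comparable radius around its center. Käenmäki, Rajala and Suomala [11, Theorem 2.1] obtain such balls by choosing nearest parents when the base exceeds 3. This regularity is the closest antecedent of our linear bound, which holds down to the sharp threshold 2.

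**New results.** Table 1 summarizes the solution of Problem 1.1. None of the bounds involves the size, dimension, expansion constant or aspect ratio of $R$.

*Table 1. The maximum number of iterations on a cover tree of explicit depth $D$.*

| Algorithm and trees | Past work | Maximum | Proof |
|---|---|---|---|
| insertion, base 2 | $4D$ claimed in [1], about $D^2/4$ forced in [6] | $\binom{D+1}{2}-2$ | Theorem 4.4 |
| insertion, base $b>1$ | | $\tau(b)D^2/2+O_b(D)$ | Theorem 4.5 |
| insertion, nearest parents, $b\le2$ | | $(\log_b2)D^2/2+O_b(D)$ | Theorem 4.6 |
| insertion, nearest parents, $b>2$ | | $\Theta_b(D)$ | Theorem 4.6 |
| exact search, $b\ge2$, $W\ge 2$ | for $b=2$: $DW$ claimed in [1], about $D^2/4$ forced in [6] | $\binom{W+D-2}{W}$ | Theorem 5.2 |

Theorem 5.1 extends the bounds for insertion to approximate search and to exact search without near ties. Theorem 6.1 compares different cover trees on one dataset.

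**Borrowed ideas.** The metric graphs in Lemma 3.2 generalize the example of [6]. Staircases like $\tau$ are classical for contracted rotations [14] and for $\beta$-expansions [2, 13], so only their role in cover trees is new. Theorem 5.2 uses the multiset ordering of [5] and a recursion familiar from binomial checkpointing [8]. Our proofs do not rely on results from these papers.

## 2. Cover trees with an arbitrary base

Fix a *base* $b>1$ and set $\rho=b/(b-1)$. For $b=2$, the definitions below agree with [1] and [6, Definitions 2.1, 3.2].

**Definition 2.1** (cover tree). Let $R$ be a finite set of at least two points in a metric space. A *cover tree* on $R$ consists of sets $C_i\subseteq C_{i-1}\subseteq R$ for $i\in\mathbb Z$, where $C_i=\{r\}$ for all large $i$ and $C_i=R$ for all small $i$. The point $r$ is the *root*. The *nodes* are the pairs $(x,i)$ with $x\in C_i$, and they satisfy two conditions.

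(2.1a) *Covering:* every node $(x,i-1)$ has one parent $(y,i)$, and $d(x,y)\le b^i$.

(2.1b) *Separation:* $d(x,y)>b^i$ for all distinct $x,y\in C_i$.

The *level* of a point $x\ne r$ is $l(x)=\max\{i\mid x\in C_i\}$. The parent of the point $x$ is the point in the parent node of $(x,l(x))$. The tree has *nearest parents* if the parent of every $x\neq r$ is a point of $C_{l(x)+1}$ nearest to $x$. ■

If $x\in C_i$, separation forces $(x,i)$ to be the parent of $(x,i-1)$. All descendants of $(x,i)$ are within distance $b^i+b^{i-1}+\dots=\rho b^i$ of $x$. When the level is clear, we identify a node with its point.

**Definition 2.2** (explicit depth). A node $(x,i)$ is *branching* if it has a child other than $(x,i-1)$. Its *height* is the largest number of branching nodes on a downward path that starts at $(x,i)$, including this node. If $H$ is the largest height in the tree, the *explicit depth* is $D=H+1$. ■

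**Definition 2.3** (iterations). Let $p$ be any point of the ambient space. Both algorithms below start with the candidate set $\{r\}$ at a sufficiently high level.

*Insertion* keeps at level $i-1$ those children of its candidates that are within $\rho b^{i-1}$ of $p$.

*Search* has candidate sets $Q_i$. If $Q$ is the set of all children of $Q_i$, then
$$Q_{i-1}=\{x\in Q\mid d(p,x)\le d(p,Q)+\rho b^{i-1}\}.$$

An *iteration* is a level whose candidate set contains a branching node. Let $\xi$ and $\zeta$ be the numbers of iterations of insertion and search, respectively. For $K\ge\rho$, set
$$N_i(K)=\{x\in C_i\mid d(p,x)\le Kb^i\},$$
and let $\xi_K$ count the levels $i$ for which $N_i(K)$ contains a branching node. ■

**Lemma 2.4** (candidate sets). Let $\delta=d(p,R)$.

(a) The parent of any node of $N_{i-1}(K)$ is in $N_i(K)$. The candidate sets of insertion are $N_i(\rho)$, so $\xi=\xi_\rho$.

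(b) We have
$$\{x\in C_i\mid d(p,x)\le\delta+\rho b^i\}\subseteq Q_i\subseteq\{x\in C_i\mid d(p,x)\le\delta+2\rho b^i\}.$$
The first inclusion is an equality if $r$ is a nearest neighbor of $p$. ■

*Proof.* Since $K\ge\rho$, we have $Kb^{i-1}+b^i\le Kb^i$. This gives (a) by downward induction.

The left-hand sets in (b) are closed under taking parents for the same reason. Their points pass the test of the search because $d(p,Q)\ge\delta$, so the first inclusion follows by induction. These sets contain all ancestors of a nearest neighbor. Hence $d(p,Q)\le\delta+\rho b^i$ when $Q_i$ is formed, which gives the second inclusion. If $r$ is a nearest neighbor, then $d(p,Q)=\delta$ at every level. □

Definition 2.5 introduces the leading constant for a general base.

**Definition 2.5** (the staircase $\tau$). For $s\ge1$, set
$$\Psi_b(s)=\sum_{k\ge1}b^{1-\lceil ks\rceil},\qquad \Psi_b^+(s)=\sum_{k\ge1}b^{-\lfloor ks\rfloor}.$$
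The function $\Psi_b$ is left-continuous and strictly decreasing, starts at $\Psi_b(1)=\rho>1$, and tends to 0. Its limit from the right is $\Psi_b^+$. Hence there is a unique $\tau=\tau(b)\ge1$ such that
$$\Psi_b^+(\tau)\le1\le\Psi_b(\tau).\tag{1}$$
■

**Lemma 2.6** (properties of $\tau$). The function $\tau(b)$ is continuous and non-increasing. It takes every rational value $s\ge1$ on an interval of positive length. For an integer $s\geq1$, we have $\tau(b)=s$ if and only if $2\le b^s\le b+1$. ■

*Proof.* For a fixed $s$, both sums are continuous and decreasing in $b$, so $\tau$ is non-increasing. The sum $\Psi_b^+(s)$ decreases from $\infty$ to 0, so it equals 1 at some base $b_s$, and $\tau(b_s)=s$. Thus $\tau$ is a monotone map onto $[1,\infty)$ and is continuous.

If $s$ is rational, then $\Psi_b(s)>\Psi^+_b(s)$, so $\tau=s$ also slightly to the right of $b_s$. If $s$ is an integer, the two sums equal $b/(b^s-1)$ and $1/(b^s-1)$. □

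For example, $\tau=1$ for $b\ge2$, $\tau=2$ for $\sqrt2\le b\le(1+\sqrt5)/2$, and $\tau(1.3)=3$.

## 3. Challenging datasets for every base

Example 3.1 will turn out to be extremal for the base 2. Lemma 3.2 gives a construction for any base, which Example 3.3 applies three times.

**Example 3.1** (a set of integers). Let $b=2$ and $H\ge1$. Set $a_0=0$ and $a_m=a_{m-1}+m+2$. On the real line, take $p=0$ and the root $r=-1$. For each $0\le m<H$, write $a=a_m$ and add the following group of points:

- the point $2^a$ with level $a$ and parent $r$;
- for $t=1,\dots,m$, the point $2^{a-t}$ with level $a-t-1$ and parent $2^{a-t+1}$;
- if $m\ge1$, the point $-2^{a+1}$ with level $a$ and parent $r$, and the point $-3\cdot2^a$ with level $a-1$ and parent $-2^{a+1}$.

Covering is immediate. For separation, we compare each point with the other points of the same or a higher level. Note that $a_m-m=a_{m-1}+2$.

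A positive point $2^s$ has level at most $s$ and is farther than $2^s$ from all negative points. Smaller positive points have lower levels. Larger ones are at distance at least $2^s$ if its level is $s-1$, and at least $3\cdot2^s$ if its level is $s$. The two negative points of a group are at distance $2^a>2^{a-1}$ from each other and farther than $2^a$ from all other points of level at least $a-1$.

The root branches at the levels $a_m+1$. The positive chain of group $m$ has $m$ branching nodes, and the negative pair has one. By induction, $(r,a_m+1)$ has height $m+1$, so $D=H+1$.

For $m\ge1$, the branching nodes $(r,a+1)$, $(-2^{a+1},a)$ and $(2^{a-t+1},a-t)$ are all candidates of insertion. They occupy $m+2$ levels. Group 0 gives one more level, so
$$\xi=1+\sum_{m=1}^{H-1}(m+2)=\binom{D+1}{2}-2.$$
■

A *line* over the levels $[a-n,a]$ is a sequence $Y_{a-n},\dots,Y_a$ such that
$$b^i\le Y_i\le\rho b^i,\qquad Y_i-Y_{i-1}\in\{0\}\cup(b^{i-1},b^i].$$
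A level $i\in(a-n,a]$ is a *move* if $Y_i>Y_{i-1}$. The line is *gentle* if $Y_a>b^a$ and $Y_i\le2Y_{i-1}$ for all $i$.

**Lemma 3.2** (trees from lines). Let $n_1,\dots,n_{H-1}\ge0$ be integers. Suppose that for every $m$ and $a$ there is a finite nonempty family of lines over $[a-n_m,a]$ with two properties: each line has at most $m$ moves, and each level of $(a-n_m,a]$ is a move of some line.

Then there are a cover tree of explicit depth $H+1$ and a point $p$ with $\xi\ge H+\sum_m n_m$. If all lines are gentle, the tree can be chosen with nearest parents. ■

*Proof.* Set $a_0=0$ and $a_m=a_{m-1}+n_m+1$. For $m\ge1$, take the given family with $a=a_m$. For $m=0$, take the one-term line $Y_0=\rho$.

Join $r$ to $p$ by an edge of length 1. Turn each line into its own path from $r$ to $p$ as follows.

- Create one point for each distinct value of the line. Its level is the largest index at which this value occurs.
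- Join consecutive points by an edge whose length is the difference of their values. The point with the larger value is the parent.
- Join the last point to $p$ by an edge of length $Y_{a-n}$.
- Join the first point to its parent $r$ by an edge of length $b^{a+1}$. For a gentle line, use $\min\{Y_a,b^{a+1}\}$ instead.

Let $R$ consist of all vertices except $p$, with the shortest path metric.

The edge from a point $x$ of level $l$ to its parent has length in $(b^l,b^{l+1}]$, which gives covering. A shortest path from $x$ to another point of level at least $l$ either starts with this edge, or runs a distance $Y_l\ge b^l$ to $p$ and then continues. This gives separation. On a gentle line, the edge to the parent has length at most $Y_l$, so the parent is nearest.

Induction shows that $(r,a_m+1)$ has height $m+1$, so $D=H+1$. At every move $i$, the point with the value $Y_i$ gives a branching node of $N_i(\rho)$. The root gives such a node at each of the $H$ further levels $a_m+1$. □

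**Example 3.3** (three families of lines).

(a) *Any base.* Let $\tau=\tau(b)$. For each shift $s=0,\dots,\lceil\tau\rceil-1$, set
$$\varepsilon_i=\Big\lfloor\frac{i+s}{\tau}\Big\rfloor-\Big\lfloor\frac{i+s-1}{\tau}\Big\rfloor\in\{0,1\},\qquad Y_i=\sum_{u\le i}\varepsilon_ub^u.$$
Any $w$ consecutive digits $\varepsilon_i$ contain between $\lfloor w/\tau\rfloor$ and $\lceil w/\tau\rceil$ ones. In particular, the $\lceil k\tau\rceil$ digits ending at $i$ contain at least $k$ ones. By (1),
$$b^i\le b^i\Psi_b(\tau)\le Y_i\le\rho b^i,$$
so these sequences are lines. Every level is a move for some shift, and $n_m=\lfloor\tau m\rfloor$ consecutive levels contain at most $m$ moves of one line. Lemma 3.2 gives $\xi\ge\tau(D-1)(D-2)/2$.

(b) *Nearest parents, $b\le2$.* Let $\lambda=\log_b2\ge1$. For each $s=0,\dots,\lceil\lambda\rceil-1$, let $Y_i$ be the unique number of the form $b^s2^k$, $k\in\mathbb Z$, in $(b^i,2b^i]$. If $Y_{i-1}>b^i$, then $Y_i=Y_{i-1}$. Otherwise $Y_i=2Y_{i-1}$, and the increment lies in $(b^{i-1},b^i]$. Since $\rho\ge2$, these are gentle lines.

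A level $i$ is a move exactly when $i=s+\lceil k\lambda\rceil$ for some $k$. Hence every level is a move for some shift, and we can take $n_m=\lfloor\lambda m\rfloor$. Lemma 3.2 gives $\xi\ge\lambda(D-1)(D-2)/2$.

(c) *Nearest parents, $b>2$.* Let $n^*\ge0$ be the largest integer with $(b/2)^{n^*}<\rho$. For $n=n_m=\min\{m,n^*\}$, set $Y_i=\rho\,b^{a-n}2^{i-a+n}$. Then $1<Y_i/b^i\le\rho<b$, so this is a gentle line that moves at every level. Lemma 3.2 gives $\xi\ge\sum_{m=1}^{D-1}\min\{m,n^*+1\}$. ■

## 4. Cover tree construction

Lemma 4.1 is the key step of all upper bounds for insertion. A candidate can survive many levels without branching only if it is very close to $p$. Separation then keeps all other candidates away from $p$, so they must branch frequently in order to survive, and each branching uses up height.

**Lemma 4.1** (phases). Let $K\ge\rho$ and $A=K(1+1/b)$. The levels counted by $\xi_K$ can be split into *phases* $m=1,\dots,H$, where phase $H$ has at most one level. For $m<H$, phase $m$ has at most one level or lies in the union of one level and an interval of $n+1$ levels.

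In the latter case, there are numbers $v_0,\dots,v_n>1$ and digits $\varepsilon_1,\dots,\varepsilon_n\in\{0,1\}$ such that
$$v_0\le A,\qquad \sum_{t=1}^n\varepsilon_t\le m-1,\qquad v_t\le \frac{v_{t-1}}b+\varepsilon_t.\tag{2}$$
If the tree has nearest parents, then also
$$v_t\le2^{\varepsilon_t}\,v_{t-1}/b.\tag{3}$$
■

*Proof.* Let $M_i$ be the largest height of a node in $N_i(K)$, or 0 if this set is empty. Lemma 2.4(a) gives $M_{i-1}\le M_i$. Put a counted level $i$ into phase $M_i\geq1$. All nodes below the highest branching node have height less than $H$, so phase $H$ has at most one level.

Let $1\le m<H$. The levels with $M_i=m$ form a finite interval $[e,a]$, which we may assume to be nonempty. Choose a node $(x,e)\in N_e(K)$ of height $m$. Its ancestors at the levels $i\in(e,a]$ lie in $N_i(K)$, so they have height at most $m$. A branching ancestor would have a larger height. Hence these ancestors are the non-branching nodes $(x,i)$.

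If no level of $(e,a]$ is counted, the phase has at most one level. Otherwise let $j$ be the lowest counted level in $(e,a]$, and set $n=a-j$. The phase lies in $\{e\}\cup[j,a]$.

Take a branching node $(y_0,j)\in N_j(K)$ and its ancestors $(y_t,j+t)$ for $t\le n$. The only descendant of $(x,j+t)$ at level $j$ is the non-branching node $(x,j)$. Therefore $y_t\ne x$, and separation gives
$$v_t:=d(y_t,x)/b^{j+t}>1.$$
Moreover, $d(y_0,x)\le Kb^j+Kb^e\le Ab^j$.

Set $\varepsilon_t=1$ if $y_t\ne y_{t-1}$, and $\varepsilon_t=0$ otherwise. The path from $(y_n,a)$ to $(y_0,j)$ has at least $1+\sum\varepsilon_t$ branching nodes, and $(y_n,a)$ has height at most $m$. Covering gives $d(y_t,x)\le d(y_{t-1},x)+\varepsilon_tb^{j+t}$. This proves (2).

Suppose that parents are nearest and $\varepsilon_t=1$. Since $x\in C_{j+t}$, we have $d(y_{t-1},y_t)\le d(y_{t-1},x)$. Hence $d(y_t,x)\le2d(y_{t-1},x)$, which proves (3). □

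**Lemma 4.2** (length of a phase). In the notation of Lemma 4.1, with $\tau=\tau(b)$:

(a) $n<\tau(m-1)+\log_b\big(A(b^\tau-1)\big)$;

(b) for nearest parents, $n<(m-1)\log_b2+\log_bA$;

(c) for nearest parents and $b>2$, $n<\log A/\log(b/2)$. ■

*Proof.* (a) Set $S_t=\varepsilon_1+\dots+\varepsilon_t$ and $g(t)=t-\tau S_t$. Let $t$ be the first index at which $g$ attains its maximum on $\{0,\dots,n\}$.

Number the ones among $\varepsilon_1,\dots,\varepsilon_t$ from right to left. If the $k$-th one is at position $u$, then $g(t)>g(u-1)$ means $t-u+1>k\tau$. So $t-u\ge\lfloor k\tau\rfloor$. Iterating (2) and using $\Psi_b^+(\tau)\le1$, we get
$$1<v_t\le Ab^{-t}+\sum_{k\le S_t}b^{-\lfloor k\tau\rfloor}\le Ab^{-t}+1-\sum_{k>S_t}b^{-k\tau}=Ab^{-t}+1-\frac{b^{-\tau S_t}}{b^\tau-1}.$$
Thus $b^{g(t)}<A(b^\tau-1)$. It remains to use $g(n)\le g(t)$ and $S_n\le m-1$.

(b), (c) Iterating (3) gives $1<v_n\le A\,2^{S_n}b^{-n}$. Now use $S_n\le m-1$ for (b), and $S_n\le n$ for (c). □

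Phase $m$ lies in at most two intervals of total size $n+2$, or is at most a single level. Summing Lemma 4.2 over all phases gives Corollary 4.3.

**Corollary 4.3** (all counted levels). The levels counted by $\xi_K$ lie in at most $2D$ intervals of integers whose total size is at most
$$F_K(D)=\begin{cases}\tau(b)D^2/2+O_{b,K}(D)&\text{for any cover tree},\\ (\log_b2)D^2/2+O_{b,K}(D)&\text{for nearest parents and } b\le2,\\ O_{b,K}(D)&\text{for nearest parents and } b>2.\end{cases}$$
■

In Theorems 4.4–4.6, the maximum is taken over all metric spaces, all cover trees of explicit depth $D\ge2$, and all points $p$.

**Theorem 4.4** (insertion in base 2). For $b=2$, the maximum of $\xi$ is $\binom{D+1}{2}-2$. It is attained by a set of integers. ■

*Proof.* Here $K=2$, $A=3$ and $\tau=1$. Lemma 4.2(a) gives $n<m-1+\log_23$, so $n\le m$. Hence $\xi\le1+\sum_{m=1}^{H-1}(m+2)$. Example 3.1 attains this bound. □

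**Theorem 4.5** (insertion in any base). For any $b>1$, the maximum of $\xi$ is $\tau(b)D^2/2+O_b(D)$. ■

*Proof.* Combine Corollary 4.3 for $K=\rho$ with Example 3.3(a). □

**Theorem 4.6** (phase transition at base 2). Consider only cover trees with nearest parents.

(a) For $1<b\le2$, the maximum of $\xi$ is $(\log_b2)D^2/2+O_b(D)$.

(b) For $b>2$, the maximum of $\xi$ is at least $D-1$ and at most
$$\left(2+\frac{\log\frac{b+1}{b-1}}{\log(b/2)}\right)D.$$
For $b=3$, we always have $\xi\le3D$.

(c) For $2<b\le3$, the maximum of $\xi$ is $\Theta\big(D\min\{D,\frac1{b-2}\}\big)$, with absolute constants. ■

*Proof.* Part (a) follows from Corollary 4.3 and Example 3.3(b).

For $K=\rho$, we have $A=(b+1)/(b-1)$. So (b) follows from Lemma 4.2(c) and Example 3.3(c). For $b=3$, that lemma gives $n\le1$, so each phase has at most three levels.

In (c), we have $A\le3$ and $\log_b2<1$. By Lemma 4.2(b,c), phase $m$ has at most $2+\min\{m+1,\log3/\log(b/2)\}$ levels. In Example 3.3(c), we have $n^*+1\ge\log(3/2)/\log(b/2)$. Both bounds have the stated order because $\log(b/2)=\Theta(b-2)$. □

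**Remark 4.7** (maintaining nearest parents). After $p$ is inserted, an old point $y$ needs $p$ as its new parent only if $d(y,p)<b^{l(y)+1}$. Its old parent is then a branching node of $N_{l(y)+1}(2)$. One descent with $K=\max\{\rho,2\}$ therefore finds all such points, and Corollary 4.3 covers this descent.

Changing parents does not change the sets $N_i(K)$. So Theorem 4.6(b) says that depth correctly measures the cost when $b>2$. It does not assert that nearest parents reduce this cost. ■

## 5. Nearest neighbor search

Theorem 5.1 shows that search obeys the bounds of Section 4 as long as it does not have to resolve near ties. Theorem 5.2 finds the exact cost of resolving them.

The *$(1+\gamma)$-approximate search* stops as soon as $\rho b^i(1+1/\gamma)\le d(p,Q_i)$, as in [1]. Since $d(p,Q_i)\le\delta+\rho b^i$, at this moment $d(p,Q_i)\le(1+\gamma)\delta$.

**Theorem 5.1** (search without near ties). Let $0<\gamma\le1$, and let $F=F_{3\rho}$ be the bound from Corollary 4.3.

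(a) If all points of $R$ except one are farther than $(1+\gamma)\delta$ from $p$, then $\zeta\le F(D)+\log_b(2/\gamma)+1$.

(b) For any $p$, the $(1+\gamma)$-approximate search makes at most $F(D)+\log_b(1+1/\gamma)+1$ iterations. ■

*Proof.* If $\rho b^i\ge\delta$, then $Q_i\subseteq N_i(3\rho)$ by Lemma 2.4(b). These levels give at most $F(D)$ iterations. If $\delta=0$, there are no other levels.

(a) If $2\rho b^i\le\gamma\delta$, all points of $Q_i$ are within $(1+\gamma)\delta$ of $p$, so $Q_i$ contains only the nearest neighbor. Its children are within $\delta+b^i\le(1+\gamma)\delta$ of $p$, so it is not branching. At most $\log_b(2/\gamma)+1$ levels satisfy $\gamma\delta/2<\rho b^i<\delta$.

(b) The search has stopped once $\rho b^i(1+1/\gamma)\le\delta$. Count the remaining levels in the same way. □

The leading terms of $F$ cannot be reduced in (b). Indeed, $Q_i\supseteq N_i(\rho)$, and on the datasets of Section 3 the approximate search does not stop at any level $i\ge0$.

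**Theorem 5.2** (exact search). Let $D,W\ge2$.

(a) For any base, if $|Q_i|\le W$ at all levels, then $\zeta\le\binom{W+D-2}{W}$.

(b) For every $b\ge2$, this bound is attained by a cover tree with nearest parents.

(c) For every $b\ge2$, there are a cover tree of explicit depth $D$ and a point $p$ in the Euclidean plane such that $|Q_i|\le W$ for all $i$ and $\zeta=\sum_{j=1}^W\binom{D-1}{j}$. ■

For a fixed $W$, the values in (a) and (c) are both asymptotic to $D^W/W!$. For $W=D-1$, the planar example makes $2^{D-1}-1$ iterations, whereas the estimate from 2006 gives fewer than $D^2$.

*Proof.* (a) Give a candidate of height $h\ge1$ the weight $(W+1)^h$, and a candidate of height 0 the weight 0. When the search descends one level, a non-branching candidate keeps its height or disappears. A branching candidate is replaced by at most $W$ candidates of smaller heights. Hence the total weight never increases, and it drops at every iteration.

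The multisets of positive heights seen immediately after the iterations are therefore distinct. Each has at most $W$ elements from $\{1,\dots,H-1\}$. There are $\binom{W+H-1}{W}$ such multisets.

(b) *The tree.* Build an ordered tree whose vertices have types $(w,h)$, starting from a root of type $(W,H)$. A vertex with $h=0$ is a leaf. Otherwise its children have the types $(1,h-1),\dots,(w,h-1)$, in this order. The number $f(w,h)$ of internal vertices in a subtree satisfies
$$f(w,0)=0,\qquad f(w,h)=1+\sum_{j=1}^wf(j,h-1).$$
Hence $f(w,h)=\binom{w+h-1}{w}$. Number the internal vertices $k=1,2,\dots$ in depth-first preorder, and set $i_k=-3k$.

Label the root by the point $r$. If vertex $k$ has the label $y$, its last child also has the label $y$. Every other child is labeled by a new point. If vertex $k$ has only one child, create one new *dummy* point instead.

Each point created at vertex $k$ has level $i_k-1$ and is joined to its parent $y$ by an edge of length $b^{i_k}$. Let $R$ be the set of all points with the resulting tree metric. Any path from a point to another point of the same or a higher level starts with the edge to its parent. So we obtain a cover tree with nearest parents and explicit depth $H+1$. It has one branching node $(y,i_k)$ for each internal vertex $k$.

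*The query.* Every non-dummy point $x$ labels exactly one leaf. Let $k(x)$ be the number of the parent of this leaf. Define the *excess* by $E(r)=0$ and
$$E(x)=\begin{cases}b^{\,i_{k(x)}-1}&\text{if } x\neq r \text{ is not a dummy},\\ E(y)+b^{i_k}&\text{if } x \text{ is a dummy attached to } y \text{ at vertex } k.\end{cases}$$
If a non-dummy $x$ is attached to $y$ at vertex $k$, then $k(x),k(y)\ge k$. So in both cases
$$|E(x)-E(y)|\le b^{i_k}.\tag{4}$$
Therefore $d(p,x)=\operatorname{diam}(R)+E(x)$ extends the metric to a new point $p$. The root is its nearest neighbor, and Lemma 2.4(b) gives
$$Q_i=\{x\in C_i\mid E(x)\le\rho b^i\}.$$

Recall that $1<\rho\le2\le b$. No dummy is attached to $r$ because $W\ge2$. Hence a dummy created at vertex $k$ has excess larger than $b^{i_k}\ge\rho b^{i_k-1}$ and is never a candidate. A non-dummy $x\ne r$ is a candidate from its own level down to level $i_{k(x)}-1$, and is not a candidate at any level $i\le i_{k(x)}-3$. In particular, every branching node is a candidate, so $\zeta=f(W,H)$.

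*The width.* Consider a level below $i_k$ and not below the next branching level, if there is one. Every candidate $x$ at this level is $r$ or was created at a vertex with number at most $k$. It also satisfies $k(x)\ge k$.

Take the lowest vertex labeled $x$ whose parent has number at most $k$. If this vertex is a leaf, its parent is $k$. Otherwise its own number exceeds $k$. In both cases it is a child of $k$, or a later sibling of $k$ or of an ancestor of $k$.

If vertex $k$ has type $(w,h)$, it has $w$ children. By induction from the root, there are $W-w$ later siblings in total. Hence there are at most $W$ candidates.

(c) Repeat the construction, but give a vertex of type $(w,h)$ with $w\ge2$ and $h\geq1$ only the two children $(w-1,h-1)$ and $(w,h-1)$. Now
$$f(1,h)=h,\qquad f(w,h)=1+f(w-1,h-1)+f(w,h-1),$$
so $f(w,h)=\sum_{j=1}^w\binom hj$. Exactly one point is created at each internal vertex.

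Put $p$ at the origin and $r$ on the unit circle. Put the point $x$ created at vertex $k$ at distance $1+E(x)$ from $p$ and at distance $b^{i_k}$ from its parent. The two circles meet by (4).

If the root-to-leaf paths of two points split at a node of level $i$, one of these points has level less than $i$. Their distance is at least
$$b^i-\sum_{s\ge1}b^{i-3s}\ge\tfrac67b^i>b^{i-1}.$$
So separation holds. The analysis of the candidates is the same as in (b). □

## 6. Different cover trees on the same dataset

A dataset usually has many cover trees, see [6, Figure 2]. Theorem 6.1 shows that they all determine the explicit depth up to a square.

**Theorem 6.1** (comparison of depths). Let $T$ and $T'$ be cover trees with base $b$ on the same set, with explicit depths $D$ and $D'$. Then
$$D'\le\tau(b)D^2/2+O_b(D).$$
If $b>2$ and $T$ has nearest parents, then $D'=O_b(D)$. For $b=2$ and every $D\ge2$, there is a pair of trees on the real line with $D'=\binom D2+1$. ■

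*Proof.* Take a downward path in $T'$ with $D'-1$ branching nodes, and let $p\in R$ be the point at which it ends. Fix an integer $s$ with $b^s\ge2\rho b$, and set $K=(\rho+2)b^s$.

Let $(x,i)$ be a branching node of this path, with a child $x'\ne x$. Then $b^{i-1}<d(x,x')\le b^i$ and $d(p,x)\le\rho b^i$. Let $u,u'$ be the ancestors of $x,x'$ at level $i-s$ in $T$. They are within $\rho b^{i-s}\le b^{i-1}/2$ of $x,x'$, respectively. Hence both lie in the set $N_{i-s}(K)$ of $T$, and
$$0<d(u,u')\le b^i+b^{i-1}\le b^{i+s}.$$

By separation, one of $u,u'$ does not belong to the set $C_{i+s}$ of $T$. This point has a branching ancestor at a level in $(i-s,i+s]$. By Lemma 2.4(a), that level is counted by $\xi_K$.

So each of the $D'-1$ branching levels of the path is within $s$ of a counted level. Enlarging the intervals in Corollary 4.3 by $s$ on both sides gives $D'-1\le F_K(D)+4sD$. This proves both upper bounds.

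For the last claim, let $N=\binom D2$ and $R=\{0,2,4,\dots,2^N\}$. Take the root 0 and give $2^j$ the level $j-1$. Attaching every point to the root gives $D'=N+1$.

Alternatively, split $2,4,\dots,2^N$ into consecutive blocks of sizes $1,2,\dots,D-1$, in increasing order. Attach the largest point of each block to the root, and every other point $2^j$ to $2^{j+1}$. The root has height $m$ at the level where it branches to the block of size $m$. This tree has explicit depth $D$. □

## 7. Conclusions and further work

Explicit depth does control insertion in every metric space, and the quadratic growth found in [6] is the worst possible. The linear estimate from 2006 becomes true for nearest parents and any base above 2. The original base is exactly the largest one for which it fails.

If $R$ has doubling constant $\Lambda$ and the base is fixed, the usual packing argument bounds each candidate set of insertion and its children by $\Lambda^{O(1)}$. Insertion then takes time $\Lambda^{O(1)}D^2$, or $\Lambda^{O(1)}D$ for nearest parents and $b>2$, whatever the expansion constant and aspect ratio are. For exact search with $b\ge2$, Theorem 5.2 rules out any bound polynomial in $D$ and $W$, even in the plane.

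Our bounds for insertion use separation within a whole level. They do not apply to variants that separate only siblings, such as the simplified cover trees of [10] in the form studied in [12]. The extremal function for exact search with $b<2$ remains open, as does an analogue of Lemma 4.1 for dual-tree algorithms.
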